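\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\begin{center}
{\large\sc Exact moment thresholds for $\rho$-mixing of\\ nonstationary multivariate count processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}{\bf Abstract}\end{center}
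\noindent
Debaly, Neumann and Truquet proved absolute regularity of multivariate Poisson-INGARCH(1,1) and GINAR(1) processes with independent, possibly trending covariates $Z_t$. They assume a bounded first moment of $|\sqrt{Z_{t,i}}-E\sqrt{Z_{t,i}}|$. We characterize the non-decreasing functions $\Phi$ for which a bounded $\Phi$-moment of this quantity forces $\rho$-mixing. Throughout, the mean matrix has spectral radius in $(0,1)$, and the INGARCH model has conditionally independent components, a positive intercept and no zero row in the coefficient matrix of the lagged counts. For INGARCH processes with a fixed initial value, $\ln\Phi(x)$ has to grow at least like $x^2$ times some iterated logarithm of $x$. For GINAR processes with a fixed initial value, no finite $\Phi$ is enough. When the criterion holds, the process is interlaced $\rho$-mixing at a geometric rate. When it fails, there are admissible covariates, with an arbitrary added trend, under which any two count vectors at positive times have maximal correlation one. For stationary versions the thresholds drop to $x^2$ (INGARCH) and $x^4$ (univariate INAR). In particular, there are stationary INAR(1) and INARCH(1) chains which are $\rho$-mixing but not interlaced $\rho$-mixing.

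\medskip\noindent
{\sl 2020 Mathematics Subject Classification:} Primary 60G10; secondary 60J10, 60J80.\\
{\sl Short title:} Moment thresholds for count processes.

\section{Introduction}

INAR processes \citep{AA87} and Poisson-INGARCH processes \citep{FLO06} are the two standard autoregressions for counts. Multivariate versions are due to \citet{Lat97} and \citet{FSTD20}, among others. Most work on their dependence structure concerns strong mixing or absolute regularity ($\beta$-mixing). We refer to \citet{Neu11} and \citet{SW14} for stationary models, to \citet{Tru21} for models with covariates, and to \citet{AFG26} and \citet{LZ26} for recent variants.

Explosive trends were admitted by \citet{DLN22} in the univariate INGARCH model, and by \citet{DNT23} in both multivariate models. These authors prove geometric absolute regularity under a contraction condition, provided that the covariates are independent and satisfy
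\begin{equation}\label{first}
\sup_{t,i} E\big|\sqrt{Z_{t,i}}-E\sqrt{Z_{t,i}}\big|<\infty .
\end{equation}
This condition leaves the level of the covariates free and asks for no regularity of their distributions.

We study how far the conclusion can be strengthened under assumptions of this kind. Absolute regularity does not bound covariances in terms of variances. Such bounds are provided by $\rho$-mixing and by its interlaced form, $\rho^*$-mixing, which underlie much of the limit theory under second moments; see \citet{Bra05}. The closest result we know is that of \citet{Bra16}: the stationary univariate INAR(1) process with Poisson innovations is $\rho^*$-mixing. Bradley points out that, for other innovations, both properties and their relation remain to be explored.

We replace the first moment in \eqref{first} by the moment of a general non-decreasing function $\Phi$, and ask for which $\Phi$ \emph{all} admissible covariates yield a mixing process. We assume that the spectral radius of the mean matrix lies in $(0,1)$. In the INGARCH model the components are conditionally independent, and every intensity contains a positive intercept and at least one lagged count. The table shows the growth of $\ln\Phi(x)$, up to a positive factor, that is necessary and sufficient. Here $\ell_m$ is the $m$-fold iterated logarithm and $d$ is the dimension.

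\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & INGARCH(1,1) & GINAR(1)\\ \hline
fixed start, $\rho$- or $\rho^*$-mixing & $x^2\ell_m(x)$ for some $m$ & eventually infinite\\
stationary, $\rho$-mixing & $x^2$ & $x^4$ \ ($d=1$)\\
stationary, $\rho^*$-mixing, $d=1$ & $x^2\ell_m(x)$ for some $m$ (INARCH) & eventually infinite
\end{tabular}
\end{center}

Thus a moment of order $\exp(x^2\ln\ln\ln x)$ suffices in the nonstationary INGARCH model, whereas Gaussian moments do not. Below the thresholds the mixing coefficients are equal to one at every lag. The two models, whose $\beta$-mixing theories run in parallel, therefore behave quite differently. In both of them the nonstationary process needs strictly more than the stationary one. The last two rows give stationary INAR(1) and INARCH(1) chains which are $\rho$-mixing but not $\rho^*$-mixing. Markov chains with this property were constructed, for that purpose, by \citet{Bra01}.

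Several of our tools are borrowed. The branching description of a Poisson autoregression goes back to \citet{HO74}, and a univariate version with hidden particles appears in \citet{Brac22}. Tensorization of the maximal correlation, combined with a Poisson limit, is used as in \citet{Bra16}. Bounding a relative entropy by steering a Markov chain is a standard device of large deviations \citep{DE97}. Distributions with widely spaced atoms, and a sub-Gaussian threshold, also occur in the study of Gaussian smoothing by \citet{BJPR22}.

Section~\ref{S2} contains the models, an outline of the method and the main results. Section~\ref{S3} gives consequences for the central limit theorem. The proofs occupy Sections~\ref{S4} and~\ref{S5}.

\section{Main results}\label{S2}

\subsection{The two models}

We use the models of \citet{DNT23}.

\medskip\noindent{\bf 1) Poisson-INGARCH(1,1).} Let $A$ and $B$ be non-negative $(d\times d)$-matrices. We assume that $X_0\sim\Poi(\lambda_0)$ and
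\begin{equation}\label{m1}
X_t\mid\F_{t-1}\sim\Poi(\lambda_t),\qquad \lambda_t=A\lambda_{t-1}+BX_{t-1}+Z_{t-1},\qquad t\in\N .
\end{equation}
Here $\Poi(\lambda)$ has independent Poisson components and $\F_t=\sigma(X_s,Z_s\colon s\le t)$. The covariate $Z_t\in[0,\infty)^d$ is independent of $\F_{t-1}\vee\sigma(X_t)$. We put $M=A+B$.

\medskip\noindent{\bf 2) GINAR(1).} Let $B$ have entries in $[0,1]$. We assume that
\begin{equation}\label{m2}
X_{t,i}=\sum_{j=1}^d\sum_{s=1}^{X_{t-1,j}}Y^{i,j}_{t,s}+Z_{t,i},\qquad i=1,\dots,d,\quad t\in\N,
\end{equation}
where the variables $Y^{i,j}_{t,s}\sim\Bin(1,B_{ij})$ and the vectors $Z_t\in\N_0^d$ are all independent. We put $M=B$.

\medskip
The components of $Z_t$ may be dependent. Unless stated otherwise, the initial value, $\lambda_0$ in \eqref{m1} and $X_0$ in \eqref{m2}, is non-random. For i.i.d.\ integrable covariates we also consider the \emph{stationary version} $(X_t)_{t\in\Z}$. It is the limit, as $k\to\infty$, of the processes started from zero at time $-k$. For $d=1$, model \eqref{m2} is called INAR(1), and model \eqref{m1} with $A=0$ is called INARCH(1).

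We write $|x|$ for the $\ell^1$-norm, $\|\cdot\|$ for the induced matrix norm, $\one=(1,\dots,1)^T$, and $\ind$ for an indicator. The spectral radius of $M$ is denoted by $r$. Let $\Phi\colon[0,\infty)\to[1,\infty]$ be non-decreasing. We shall use two conditions.

\begin{itemize}
\item[\bf(A1)] $0<r<1$. In model \eqref{m1}, no row of $B$ is zero.
\item[\bf(A2)] The $\sqrt{Z_{t,i}}$ are integrable and $\sup_{t,i}E\,\Phi\big(|\sqrt{Z_{t,i}}-E\sqrt{Z_{t,i}}|\big)<\infty$. In model \eqref{m1}, there is a constant $c>0$ with $Z_{t,i}\ge c$ for all $t$ and $i$.
\end{itemize}

Iterated logarithms are defined for $x\ge0$ by
\[
\ell_0(x)=1+x,\qquad \ell_m(x)=1+\ln\ell_{m-1}(x),\quad m\in\N .
\]
They are increasing, concave and at least 1. Moreover $\ell_{m+1}\le\ell_m$, and $\ell_{m+1}(x)=o(\ell_m(x))$ as $x\to\infty$. For $m\ge1$ and $a>0$, the ratio $\ell_m(a(1+x)^2)/\ell_m(x)$ is bounded.

\subsection{A method for bounding maximal correlations}

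The maximal correlation $\rho(U,Y)$ is the supremum of the correlations between square integrable functions of $U$ and of $Y$. Equivalently, $\rho^2(U,Y)$ is the smallest constant such that
\[
\var\big(E(f(Y)\mid U)\big)\le\rho^2(U,Y)\,\var(f(Y))\qquad\text{for all } f .
\]
We set
\[
\rho^X(n)=\sup_k\rho\big((X_t)_{t\le k},(X_t)_{t\ge k+n}\big),\qquad
\rho_*^X(n)=\sup_{I,J}\rho\big((X_t)_{t\in I},(X_t)_{t\in J}\big),
\]
where $I$ and $J$ range over all index sets at distance at least $n$. The process is $\rho$-mixing if $\rho^X(n)\to0$, and $\rho^*$-mixing if $\rho^X_*(n)\to0$. Clearly $\rho^X(n)\le\rho^X_*(n)$.

These coefficients are sensitive to events of arbitrarily small probability, so a coupling which succeeds with high probability does not control them. We proceed in three steps instead.

\medskip\noindent{\bf Step 1.} Both models are functions of a branching process with immigration. A martingale argument reduces the estimation of $\rho_*^X(n)$ to that of the maximal correlation between a single covariate and the population $n$ steps later.

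\medskip\noindent{\bf Step 2.} An exceptionally large covariate, of size $z$, leaves about $y=r^nz$ descendants after $n$ steps. It can be recognized from them unless the process has a more likely way to produce $y$ individuals. Lemma~\ref{Lent} makes this quantitative: it bounds a maximal correlation by an exponential moment of a relative entropy.

\medskip\noindent{\bf Step 3.} It remains to find the entropy cost of producing $y$ individuals without a large covariate. With Poisson offspring and $m$ steps available, one can climb through the levels
\[
y/\ell_1(y),\quad y/\ell_2(y),\quad\dots,\quad y/\ell_{m-1}(y),\quad y
\]
at a total cost of order $y\,\ell_m(y)$. With an infinite past, repeated doubling costs only $O(y)$. With Bernoulli offspring, arbitrarily high levels cannot be reached in a fixed number of steps. A stationary INAR(1) chain can reach them by keeping its immigrants alive, at a cost of order $y^2$. Since $z$ corresponds to $x^2$, these four costs account for the table in the introduction.

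\subsection{The thresholds}

\subsubsection{The INGARCH(1,1) process}

\begin{thm}\label{T1}
Consider model \eqref{m1} under (A1).
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{c1}
\liminf_{x\to\infty}\frac{\ln\Phi(x)}{x^2\,\ell_m(x)}>0\qquad\text{for some } m\in\N .
\end{equation}
Then (A2) implies that $\rho^X_*(n)=O(\kappa^n)$ for every $\kappa>\sqrt r$.
\item[(ii)] Suppose that \eqref{c1} fails. Then there are i.i.d.\ $\N_0$-valued variables $\xi_t$, with all moments finite, that have the following property. For every non-random sequence $(N_t)$ in $\N^d$ and every initial value, the covariates $Z_t=N_t+\xi_t\one$ satisfy (A2) and \eqref{first}, and
\[
\rho(X_s,X_t)=1\qquad\text{for all } s,t\ge1 .
\]
\end{itemize}
\end{thm}

\begin{rem}
Let $\ln^*x$ be the number of logarithms needed to bring $x$ down to at most 1. Condition \eqref{c1} fails for $\Phi(x)=\exp(x^2\ln^*x)$. The variables $\xi_t$ constructed for this $\Phi$ have exponential moments of all orders. The law of $\xi_t$ depends only on $\Phi$, so making $A$ and $B$ small does not help.

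The processes in (ii) are geometrically $\beta$-mixing if $(N_t)$ is bounded. They are so for every $(N_t)$ if the matrix with entries $\sqrt{A_{ij}}+2\sqrt{B_{ij}}$ has spectral radius below one. See \citet[Theorems 2.1 and 2.2]{DNT23}.
\end{rem}

\subsubsection{The GINAR(1) process}

In this model the only moment condition that works is boundedness.

\begin{thm}\label{T2}
Consider model \eqref{m2} under (A1). Both parts of Theorem~\ref{T1} hold with \eqref{c1} replaced by
\begin{equation}\label{c2}
\Phi(x)=\infty\qquad\text{for some } x<\infty .
\end{equation}
\end{thm}

\begin{rem}\label{Rnat}
The counterexamples rely on large gaps in the support of the covariates. Suppose instead that the components of $Z_t$ are independent, and that each is a non-negative constant plus a Poisson or binomial variable with arbitrary time-dependent parameters. Then the bound in (i) holds in both models; see the end of Section~\ref{SSrep}.
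\end{rem}

The base $\sqrt r$ cannot be lowered for any admissible coefficient matrices.

\begin{prop}\label{Prate}
Consider either model under (A1). There are non-random covariates $Z_t\in\N^d$ and a constant $c_0>0$ such that $\rho^X(n)\ge c_0\,r^{n/2}$ for all $n\in\N$.
\end{prop}

\subsubsection{Stationary versions}

An infinite past lowers the thresholds for $\rho$-mixing.

\begin{thm}\label{T3}
Assume (A1) and consider stationary versions with i.i.d.\ covariates. Let $p=2$ in model \eqref{m1}. In model \eqref{m2}, let $d=1$ and $p=4$.
\begin{itemize}
\item[(i)] If $\liminf_{x\to\infty}x^{-p}\ln\Phi(x)>0$, then (A2) implies that $\rho^X(n)=O(\kappa^n)$ for some $\kappa<1$. In model \eqref{m1}, every $\kappa>\sqrt r$ will do.
\item[(ii)] Otherwise there are i.i.d.\ $\N_0$-valued variables $\xi_t$, with all moments finite, such that $Z_t=(1+\xi_t)\one$ satisfies (A2) and $\rho(X_s,X_t)=1$ for all $s,t\in\Z$.
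\end{itemize}
\end{thm}

For a Markov chain, interlaced index sets remove this advantage, since they allow one to observe that the chain was recently at a moderate level.

\begin{thm}\label{T4}
Consider stationary INARCH(1) or INAR(1) chains with parameter $B=b\in(0,1)$ and i.i.d.\ covariates. If \eqref{c1}, respectively \eqref{c2}, holds, then (A2) implies that $\rho^X_*(n)=O(\kappa^n)$ for every $\kappa>\sqrt b$. Otherwise there are covariates with all moments finite which satisfy (A2) and for which $\rho_*^X(n)=1$ for all $n$.

In particular, for every $b\in(0,1)$, both classes contain a stationary chain which is geometrically $\rho$-mixing but not $\rho^*$-mixing.
\end{thm}

We do not determine the stationary threshold for GINAR processes with $d\ge2$, or the stationary threshold for $\rho^*$-mixing outside the two classes of Theorem~\ref{T4}.

\section{An application to the central limit theorem}\label{S3}

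Let $Y_{j,t}=f_{j,t}(X_t)$, $t=1,\dots,n_j$, be centered and square integrable, with $\sigma_j^2=\var(\sum_tY_{j,t})>0$. Consider the conditions
\begin{equation}\label{lind}
\sup_j\frac1{\sigma_j^2}\sum_{t=1}^{n_j}EY_{j,t}^2<\infty,\qquad
\frac1{\sigma_j^2}\sum_{t=1}^{n_j}E\big[Y_{j,t}^2\,\ind(|Y_{j,t}|>\epsilon\sigma_j)\big]\longrightarrow0\quad\forall\epsilon>0 .
\end{equation}
By \citet[Theorem 2.1]{Pel96}, \eqref{lind} and $\rho_*^X(n)\to0$ imply that $\sigma_j^{-1}\sum_tY_{j,t}$ is asymptotically standard normal. This applies under part (i) of Theorems~\ref{T1} and~\ref{T2}, whatever the trend and without further moment conditions on the $f_{j,t}$.

The assumptions which give absolute regularity do not support such a result. The processes in the next proposition are geometrically $\beta$-mixing, by \citet[Theorems 2.2 and 2.4]{DNT23}.

\begin{prop}\label{Pclt}
For each process constructed in Theorem~\ref{T3}(ii), there are sets $S_j\subset\N_0^d$ and integers $n_j\to\infty$ such that $Y_{j,t}=\ind(X_t\in S_j)-P(X_t\in S_j)$ satisfies \eqref{lind}, while $\sigma_j^{-1}\sum_tY_{j,t}$ is not asymptotically standard normal.
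\end{prop}

\section{Proofs of the main results}\label{S4}

Fix $\theta\in(r,1)$, so that $\|M^n\|\le C\theta^n$. Constants $C$ may change from line to line. We denote by $\zeta_t$ the covariate which enters at time $t$. Thus $\zeta_t=Z_{t-1}$ in \eqref{m1} and $\zeta_t=Z_t$ in \eqref{m2}.

We write $D(P\|Q)$ for the relative entropy and use its joint convexity, the chain rule and the data processing inequality. In particular,
\begin{equation}\label{conv}
D(P*P'\,\|\,Q*Q')\le D(P\|Q)+D(P'\|Q').
\end{equation}
For scalar intensities, $D(\Poi(x)\|\Poi(y))=\kl(x,y):=x\ln(x/y)-x+y\le(x-y)^2/y$.

\subsection{A common branching representation}\label{SSrep}

In model \eqref{m2}, $V_t:=X_t$ is a $d$-type Galton--Watson process with immigration $\zeta_t$ and mean matrix $\widehat M=B$. We call all its particles visible.

In model \eqref{m1}, let $h^T=\one^T\sum_{k\ge0}A^k$ and $H=\Diag(h)$. Define the $(2d\times d)$-matrix
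\[
G=\begin{pmatrix}I_d\\ HA\end{pmatrix}.
\]
Its column sums are $\one^T+h^TA=h^T$. Let $(V_t)$ be the following branching process, with visible types $1,\dots,d$ and hidden types $d+1,\dots,2d$.
\begin{itemize}
\item A visible particle of type $j$ has offspring vector $\Poi(GBe_j)$, where $e_j$ is the $j$th unit vector.
\item A hidden particle of type $d+j$ has exactly one child, which is of type $k$ with probability $G_{kj}/h_j$.
\item Given the covariates, the immigration at time $t\ge1$ is $\Poi(G\zeta_t)$, and $V_0\sim\Poi(G\lambda_0)$.
\end{itemize}
Let $X_t$ be the visible part of $V_t$, and define $\lambda_t$ by the recursion in \eqref{m1}. We claim that $V_t\mid\F_{t-1}\sim\Poi(G\lambda_t)$. If this holds at time $t$, the hidden part of $V_t$ has law $\Poi(HA\lambda_t)$ given $\F_t$, so its children have law $\Poi(GA\lambda_t)$. Adding the other children and the immigrants gives $\Poi(G\lambda_{t+1})$. The claim follows by induction, and $(X_t)$ obeys \eqref{m1}.

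The mean matrix is $\widehat M=G\,(B,\,H^{-1})$, and $(B,\,H^{-1})\,G=M$. Hence $\widehat M^n=GM^{n-1}(B,\,H^{-1})$ and $\widehat M^nG=GM^n$.

In both models, a given particle has descendants $n$ steps later with probability at most
\[
q_n:=\|\widehat M^n\|\le C\theta^n .
\]
Let $\nu^n_z$ be the law of the descendants, after $n$ steps, of the immigrants generated by the covariate value $z$. Then $\nu^n_{z+z'}=\nu^n_z*\nu^n_{z'}$, and the visible part has mean $M^nz$. In the stationary version, immigrants arrive at all times $t\in\Z$.

Let $\omega_n$ be the supremum, over $t\ge1$ and $v$, of the maximal correlation of $\zeta_t$ and $V_{t+n}$ under the conditional law given $V_{t-1}=v$.

\begin{lem}\label{Lred}
In both models, $\rho_*^X(n)^2\le4\sum_{k\ge n}(q_k+\omega_k^2)$.
\end{lem}

\begin{proof}
We apply Lemma~\ref{Lmark} to $(V_t)$, and have to show that $a_n^2\le q_n+\omega_n^2$. We work conditionally on $V_{t-1}=v$.

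Given also $\zeta_t$, the population $V_t$ is a sum of independent groups. Each group consists either of at most one particle or of a Poisson number of particles of one type. The vector $V_{t+n}$ is the sum of the descendants of these groups and of an independent term due to later immigrants. By Lemma~\ref{Lthin}, the maximal correlation of $V_t$ and $V_{t+n}$ given $\zeta_t$ is at most $\sqrt{q_n}$.

For $f=f(V_{t+n})$ we have $E(f\mid V_t)=E(f\mid V_t,\zeta_t)$. Therefore
\[
\var\big(E(f\mid V_t)\big)=\var\big(E(f\mid\zeta_t)\big)+E\var\big(E(f\mid V_t,\zeta_t)\,\big|\,\zeta_t\big)\le(\omega_n^2+q_n)\var(f).
\]
For $t=0$ the same argument applies without a covariate.
\end{proof}

Since $\theta\in(r,1)$ is arbitrary, part (i) of Theorems~\ref{T1} and~\ref{T2} follows once we know that
\begin{equation}\label{goal}
\omega_n^2=O(\theta^n).
\end{equation}
In the setting of Remark~\ref{Rnat}, each unit of the Poisson or binomial variable generates an independent family, which is alive after $n$ steps with probability $O(\theta^n)$. There \eqref{goal} is immediate from Lemma~\ref{Lthin}.

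\subsection{Proof of Theorem~\ref{T1}(i)}

We need two lemmas on model \eqref{m1} under (A1). Let
\[
\pi_n=\nu^0_{c\one}*\dots*\nu^{n-1}_{c\one}
\]
be the law of $V_n$ when $V_0=0$ and $\zeta_t\equiv c\one$. The first lemma bounds the cost of climbing through prescribed levels.

\begin{lem}\label{Lladder}
Let $y\in[0,\infty)^d$ and $m\in\N$. Let $u_0=0$, $u_1,\dots,u_{m-1}\ge0$ and $u_m=|y|$. Then
\[
D\big(\pi_m*\Poi(Gy)\,\big\|\,\pi_m\big)\le C\sum_{j=1}^mu_j\,\ell_1\Big(\frac{u_j}{1+u_{j-1}}\Big),
\]
where $C$ depends only on $A$, $B$ and $c$.
\end{lem}

\begin{proof}
Let $V_0=0,V_1,\dots,V_m$ be the chain with $\zeta_t\equiv c\one$, and let $\Gamma$ be its transition kernel. Independently of it, take independent vectors $W_j\sim\Poi(w_j)$, $0\le j\le m$. For $j<m$, the visible coordinates of $w_j$ equal $u_j$ and the hidden ones vanish. For $j=m$ we take $w_m=Gy$.

Put $\widetilde V_j=V_j+W_j$, so that $\widetilde V_m\sim\pi_m*\Poi(Gy)$, and let $\G_j=\sigma(V_i,W_i\colon i\le j)$. Data processing, the chain rule and convexity give
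\begin{equation}\label{chain}
D\big(\pi_m*\Poi(Gy)\,\|\,\pi_m\big)\le\sum_{j=1}^mE\,D\big(\mathcal L(\widetilde V_j\mid\G_{j-1})\,\big\|\,\Gamma(\widetilde V_{j-1},\cdot)\big).
\end{equation}

The vectors $\widetilde V_{j-1}$ and $V_{j-1}$ have the same hidden part. Hence the two laws in the $j$th term are the convolutions of a common law with $\Poi(\alpha+w_j)$ and $\Poi(\alpha+\gamma)$, respectively, where
\[
\alpha=G(BX_{j-1}+c\one),\qquad\gamma=GB\,(W_{j-1,1},\dots,W_{j-1,d})^T .
\]
So the $j$th term is at most $\sum_kE\kl(\alpha_k+w_{j,k},\,\alpha_k+\gamma_k)$.

If the $k$th row of $G$ is zero, both intensities vanish. Otherwise the $k$th row of $GB$ is non-zero, by (A1). Then $\alpha_k+\gamma_k\ge c'(1+W_{j-1,i})$ for some $i=i(k)\le d$ and a constant $c'>0$. For $x>0$ and $w,g\ge0$ we have $x\ln\frac{x+w}{x+g}\le w$, and therefore
\[
\kl(x+w,x+g)\le w\ln\Big(1+\frac w{x+g}\Big)+g .
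\]
Moreover $w_{j,k}\le Cu_j$ and $E\gamma_k\le Cu_{j-1}$. For $W\sim\Poi(u)$ we have $E(1+W)^{-1}\le\min\{1,1/u\}\le2/(1+u)$. By Jensen's inequality, the $j$th term of \eqref{chain} is thus at most
\[
Cu_j\ln\Big(1+\frac{Cu_j}{1+u_{j-1}}\Big)+Cu_{j-1}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{lem}\label{Lcost}
Let $z\in[0,\infty)^d$.
\begin{itemize}
\item[(i)] For $n\ge m\ge1$ we have $D(\nu^n_z*\pi_n\,\|\,\pi_n)\le C_m\,\theta^n\,|z|\,\ell_m(|z|)$.
\item[(ii)] Let $\pi$ be the law of $V_t$ in a stationary version with $Z_{t,i}\ge c$. Then $D(\nu_z^n*\pi\,\|\,\pi)\le C\theta^n|z|$ for all $n\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Lambda=\lambda_n$ in the model with $\lambda_0=z$ and zero covariates. Then $\nu^n_z$ is the mixture of the laws $\Poi(G\Lambda)$, and
\[
\Lambda=M^nz+\sum_{s<n}M^{n-1-s}B(X_s-\lambda_s).
\]
The vectors $X_s-\lambda_s$ are uncorrelated, with covariance matrices $\Diag(M^sz)$. Hence $\var(|\Lambda|)\le C\sum_{s<n}\theta^{2(n-s)}\theta^s|z|\le C\theta^n|z|$, and
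\begin{equation}\label{mom}
E|\Lambda|\le C\theta^n|z|,\qquad E|\Lambda|^2\le C\theta^n|z|(1+|z|).
\end{equation}

(i) Apply Lemma~\ref{Lladder} with $u_j=|y|/\ell_j(|y|)$ for $1\le j<m$. For $1\le j\le m$ we have $u_j/(1+u_{j-1})\le\ell_{j-1}(|y|)$, and $\ell_1(\ell_{j-1}(x))\le2\ell_j(x)$. Since $\pi_m$ is a convolution factor of $\pi_n$, \eqref{conv} yields
\[
D(\pi_n*\Poi(Gy)\,\|\,\pi_n)\le C_m|y|\,\ell_m(|y|).
\]
By convexity, it remains to bound $E[|\Lambda|\,\ell_m(|\Lambda|)]$. As $\ell_m$ is positive, increasing and concave,
\[
\ell_m(x)\le\ell_m(1+|z|)\Big(1+\frac x{1+|z|}\Big).
\]
The assertion now follows from \eqref{mom}.

(ii) Given $y$, choose $m$ with $2^{m-1}\ge|y|$ and put $u_j=2^{j-m}|y|$ for $1\le j\le m$. Then $u_j/(1+u_{j-1})\le2$ and $\sum_ju_j\le2|y|$. Every $\pi_m$ is a convolution factor of $\pi$, so $D(\pi*\Poi(Gy)\|\pi)\le C|y|$. We conclude by convexity and \eqref{mom}.
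\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(i)]
Fix $t\ge1$, $v$ and $n\ge m$, with $m$ as in \eqref{c1}. Put $R(z)=\max_i|\sqrt{z_i}-E\sqrt{\zeta_{t,i}}|$. By \eqref{c1} and (A2), there are constants $\epsilon,L,C>0$, not depending on $t$, such that
\begin{equation}\label{expm}
E\exp\big\{\epsilon R(\zeta_t)^2\,\ell_m(R(\zeta_t))\big\}\le C,\qquad P(R(\zeta_t)\le L)\ge1/2 .
\end{equation}

We condition on $V_{t-1}=v$. Let $P_z$ be the law of $V_{t+n}$ given $\zeta_t=z$. Splitting off the intercept from $\zeta_{t+1},\dots,\zeta_{t+n}$, we obtain $P_z=\nu^n_z*\pi_n*\mu$, where $\mu$ does not depend on $z$. Let $Q$ be the law of $V_{t+n}$ given $R(\zeta_t)\le L$. It is at most twice the law of $V_{t+n}$. It is also a mixture of laws $P_{z'}$ with $z'\ge c\one$ and $R(z')\le L$.

For such a $z'$, define $\bar z_i=\min\{z_i,4z_i'\}$. By \eqref{conv},
\begin{equation}\label{split}
D(P_z\|P_{z'})\le D(\nu^n_{\bar z}\,\|\,\nu^n_{z'})+D(\nu^n_{z-\bar z}*\pi_n\,\|\,\pi_n).
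\end{equation}

To bound the first term, discard the immigrants without descendants after $n$ steps. This represents $\nu^n_z$ as the law of a sum, over $i\le d$, of $\Poi(s_iz_i)$ many i.i.d.\ non-zero vectors. Here $s_i\le C\theta^n$, and neither $s_i$ nor the laws of these vectors depend on $z$. Since $\bar z_i\le4z_i'$, data processing gives
\[
D(\nu^n_{\bar z}\|\nu^n_{z'})\le\sum_is_i\frac{(\bar z_i-z_i')^2}{z_i'}\le9\sum_is_i\big(\sqrt{\bar z_i}-\sqrt{z_i'}\big)^2\le C\theta^n(R(z)+L)^2 .
\]

If $z_i>4z_i'$, then $z_i\le4(\sqrt{z_i}-\sqrt{z_i'})^2$. Hence $|z-\bar z|\le4d(R(z)+L)^2$, and Lemma~\ref{Lcost}(i) bounds the second term of \eqref{split}. By convexity in the second argument,
\[
D(P_z\|Q)\le C_1\theta^n\big\{1+R(z)^2\,\ell_m(R(z))\big\},
\]
where $C_1$ does not depend on $t$, $v$, $n$ or $z$. Lemma~\ref{Lent} with $\delta=C_1\theta^n/\epsilon$, together with \eqref{expm}, gives \eqref{goal}.
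\end{proof}

\subsection{Proof of Theorem~\ref{T2}, part (i)}

If $\Phi(L)=\infty$, then (A2) implies that any two possible values $z,z'$ of $\zeta_t$ satisfy $|\sqrt{z_i}-\sqrt{z_i'}|\le2L$ for all $i$. Let $d_H(P,Q)$ be the $\ell^2$-distance between the square roots of the probability mass functions. Its square is at most the $\chi^2$-divergence.

The likelihood ratio of $\Bin(k-1,s)$ with respect to $\Bin(k,s)$ at the point $y$ is $(k-y)/(k(1-s))$. Its variance is $s/(k(1-s))$. For $s\le1/2$ and $l'\le l$, the triangle inequality therefore gives
\[
d_H\big(\Bin(l',s),\Bin(l,s)\big)\le\sum_{k=l'+1}^l\sqrt{2s/k}\le2\sqrt{2s}\,\big(\sqrt l-\sqrt{l'}\big).
\]

Define $P_z$ as in the preceding proof. It arises by applying a Markov kernel, which does not depend on $z$, to the numbers of immigrants at time $t$ that have descendants after $n$ steps. These numbers are independent with laws $\Bin(z_i,s_i)$, where $s_i\le q_n$. Hence $d_H^2(P_z,P_{z'})\le32d^2L^2q_n$ as soon as $q_n\le1/2$. By the Cauchy--Schwarz inequality,
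\[
(P_zf-P_{z'}f)^2\le2\,d_H^2(P_z,P_{z'})\,(P_zf^2+P_{z'}f^2).
\]
Take $f(V_{t+n})$ centered, and integrate over two independent copies of $\zeta_t$. This gives $\omega_n^2\le64d^2L^2q_n$, which proves \eqref{goal}.\qed

\subsection{Proof of part (ii) of Theorems~\ref{T1}, \ref{T2} and~\ref{T3}}\label{SSneg}

One construction serves in all cases. The hypotheses imply that $\Phi$ is finite everywhere. Put $z_0=2$ and $p_0=1$. For $j\ge1$ we choose an integer $z_j\ge z_{j-1}^2$ and set
\[
p_j=\frac{p_{j-1}}{z_j^{\,j+1}\,\Phi(\sqrt{z_j})} .
\]
The choice of $z_j$ is subject to the following requirement.
\begin{itemize}
\item[(a)] For Theorem~\ref{T1}: $\ln(1/p_j)\le z_j\,\ell_j(z_j)$.
\item[(b)] For Theorem~\ref{T2}: no requirement.
\item[(c)] For Theorem~\ref{T3} in model \eqref{m1}: $\ln(1/p_j)\le z_j/j$.
\item[(d)] For Theorem~\ref{T3} in model \eqref{m2}: $\ln(1/p_j)\le z_j^2/(jz_{j-1})$.
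\end{itemize}
The requirement can be met because the relevant lower limit is zero, with $m=j$ in case (a). It suffices to take $z_j=\lfloor x^2\rfloor$, with $x$ far enough along a sequence realizing this lower limit.

Let $P(\xi_t=z_j)=p_j$ for $j\ge1$, and put the remaining mass at 0. Then $\xi_t$ has moments of all orders, $E\Phi(\sqrt{\xi_t})<\infty$, and
\begin{equation}\label{lac}
\sum_{i>j}p_iz_i\le p_j\sum_{i>j}z_i^{-1}=o(p_j).
\end{equation}
For $N\ge0$ we have $0\le\sqrt{N+\xi_t}-\sqrt N\le\sqrt{\xi_t}$, so that
\[
\big|\sqrt{N+\xi_t}-E\sqrt{N+\xi_t}\big|\le\max\big\{\sqrt{\xi_t},E\sqrt{\xi_t}\big\}.
\]
This gives (A2) and \eqref{first}. After a shift of indices in model \eqref{m1}, we may write $\zeta_t=N_t+\xi_t\one$, with $N_t=\one$ in the stationary cases.

Let $X_t^{<}$ count the visible particles at time $t$ which descend from the initial population, if there is one, or from the truncated covariates $N_s+\xi_s\ind(\xi_s<z_j)\one$. This is again a process of the same model. The next lemma shows that it is very unlikely to imitate a covariate of size $z_j$.

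\begin{lem}\label{Lback}
In each of the cases (a) to (d), and for fixed $t$ and $\eta>0$,
\[
P(|X_t^<|\ge\eta z_j)=o(p_j)\qquad\text{as } j\to\infty .
\]
\end{lem}

\begin{proof}
For large $j$, the truncated covariates up to time $t$ have norm at most $\tau_j:=2dz_{j-1}\le2d\sqrt{z_j}$.

(a) Let $g(u)=\exp\{(1+\|A\|+\|B\|)u\}$. For $u\ge0$ it dominates $u$, $e^u$ and $\|A\|u+e^{\|B\|u}$. The intensities of the truncated process therefore satisfy
\[
Ee^{u|\lambda^<_{s+1}|}\le e^{u\tau_j}Ee^{g(u)|\lambda_s^<|}\quad(s<t),\qquad Ee^{u|X_t^<|}\le Ee^{g(u)|\lambda^<_t|}.
\]
With $g_{t+1}$ the $(t+1)$-fold iterate of $g$, it follows that
\[
Ee^{u|X_t^<|}\le\exp\{(t\tau_j+|\lambda_0|)\,g_{t+1}(u)\}.
\]
Choose $u$ such that $g_{t+1}(u)=\sqrt{z_j}$. For large $j$ we have $u\ge c'\ell_{t+1}(z_j)$, where $c'>0$ does not depend on $j$. Hence
\[
P(|X_t^<|\ge\eta z_j)\le\exp\{Cz_j-c'\eta z_j\,\ell_{t+1}(z_j)\}.
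\]
This is $o(p_j)$, since $\ln(1/p_j)\le z_j\ell_{t+2}(z_j)=o(z_j\ell_{t+1}(z_j))$ for $j\ge t+2$.

(b) A particle has at most $d$ children. Thus $|X_t^<|\le d^t(|X_0|+t\tau_j)=o(z_j)$.

(c) By Lemma~\ref{Lexp}, there is a fixed $u>0$ with $Ee^{u|X_t^<|}=Ee^{(e^u-1)|\lambda_t^<|}\le e^{C\tau_j}$. The probability is at most $\exp\{C\sqrt{z_j}-u\eta z_j\}=o(p_j)$.

(d) With $b=B$ and $u\ge0$,
\[
\ln Ee^{uX_t^<}\le\tau_j\sum_{k\ge0}\ln(1+b^ke^u)\le C\tau_j(1+u^2).
\]
Optimizing over $u$ bounds the probability by $\exp\{C\tau_j-\eta^2z_j^2/(4C\tau_j)\}=o(p_j)$.
\end{proof}

The vectors $M^k\one$, $k\ge0$, are non-zero because $M$ is non-negative and $r>0$. Since $r<1$, they tend to zero and are pairwise distinct. Hence the distance $2\eta_l$ from $M^l\one$ to the set $\{0\}\cup\{M^k\one\colon k\ne l\}$ is positive. For fixed $j$, the sets
\[
S_{j,l}=\big\{x\in\N_0^d\colon|x/z_j-M^l\one|<\eta_l\big\},\qquad l\ge0,
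\]
are disjoint.

\begin{lem}\label{Lid}
Fix $t$ and $l\ge0$, with $t-l\ge1$ in cases (a) and (b). Then
\[
P\big(\{X_t\in S_{j,l}\}\,\triangle\,\{\xi_{t-l}=z_j\}\big)=o(p_j).
\]
\end{lem}

\begin{proof}
By the branching property,
\[
X_t=X_t^<+\sum_k\ind(\xi_{t-k}=z_j)\,U_k+X_t^> .
\]
The sum runs over $0\le k<t$, or over all $k\ge0$ in the stationary cases. The term $X_t^>$ is due to the values $\xi_s>z_j$. Each $U_k$ is independent of $(\xi_s)$ and is distributed as a sum of $z_j$ i.i.d.\ vectors with mean $M^k\one$, whose law does not depend on $j$.

Fix $k_0>l$ and write $\eta=\eta_l$. We exclude five events.
\begin{itemize}
\item $|X_t^<|\ge\eta z_j/3$. This has probability $o(p_j)$, by Lemma~\ref{Lback}.
\item $X_t^>\ne0$. This has probability at most $E|X_t^>|=o(p_j)$, by \eqref{lac}.
\item $\xi_{t-k}=z_j$ for two indices $k<k_0$. This has probability $O(p_j^2)$.
\item $\xi_{t-k}=z_j$ and $|U_k/z_j-M^k\one|\ge\eta/3$ for some $k<k_0$. This has probability $o(p_j)$, by the law of large numbers.
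\item The terms with $k\ge k_0$ have total norm at least $\eta z_j/3$. This has probability at most $C\theta^{k_0}p_j/\eta$, by Markov's inequality.
\end{itemize}
Outside these events there are two possibilities. Either $\xi_{t-k}=z_j$ for exactly one $k<k_0$, and then $|X_t/z_j-M^k\one|<\eta$. Or there is no such $k$, and then $|X_t/z_j|<\eta$. By the definition of $\eta_l$, we then have $X_t\in S_{j,l}$ if and only if $\xi_{t-l}=z_j$. Now divide by $p_j$, let $j\to\infty$ and then let $k_0\to\infty$.
\end{proof}

For $s,t\ge1$, both $\{X_s\in S_{j,s-1}\}$ and $\{X_t\in S_{j,t-1}\}$ differ from $\{\xi_1=z_j\}$ by events of probability $o(p_j)$. Since $p_j\to0$, the correlation of their indicators tends to one. Thus $\rho(X_s,X_t)=1$. In cases (c) and (d), stationarity extends this to all $s,t\in\Z$.\qed

\subsection{Proof of Theorem~\ref{T3}(i)}

\begin{proof}[The INGARCH model]
The assumptions imply that $|Z_0|$ has a finite exponential moment. By Lemma~\ref{Lexp}, $Ee^{u|\lambda_0|}<\infty$ for some $u>0$. Given $\F_{-1}$, the process $(X_t)_{t\ge0}$ is the model started from $\lambda_0$. Hence $\rho^X(n+1)\le\rho(\lambda_0,V_n)$.

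The law of $V_n$ given $\lambda_0=z$ is $P_z=\nu^n_z*\mu_n$, where $\mu_n$ accounts for the immigrants at times $1,\dots,n$. The stationary law is $\pi=\bar\nu_n*\mu_n$ with $\bar\nu_n=E\nu^n_{\lambda_0}$, and $\epsilon_n:=1-\bar\nu_n(\{0\})\le C\theta^n$. Consequently
\[
\bar P:=\nu^n_z*\pi=P_z*\bar\nu_n=(1-\epsilon_n)P_z+\epsilon_nP'
\]
for some probability measure $P'$. Since $(1-\epsilon_n)P_z\le\bar P$ and $\epsilon_nP'\le\bar P$,
\begin{align*}
(1-\epsilon_n)D(P_z\|\pi)+\epsilon_nD(P'\|\pi)
&=D(\bar P\|\pi)+(1-\epsilon_n)D(P_z\|\bar P)+\epsilon_nD(P'\|\bar P)\\
&\le D(\bar P\|\pi)-(1-\epsilon_n)\ln(1-\epsilon_n)-\epsilon_n\ln\epsilon_n .
\end{align*}
By Lemma~\ref{Lcost}(ii), $D(P_z\|\pi)\le C_2n\theta^n(1+|z|)$ for all $z$ and all large $n$. Lemma~\ref{Lent}, with $Q=\pi$ and $\delta=C_2n\theta^n/u$, gives $\rho^2(\lambda_0,V_n)=O(n\theta^n)$.
\end{proof}

\begin{proof}[The INAR model]
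Now $Ee^{\epsilon Z_0^2}<\infty$ for some $\epsilon>0$, and we may assume that $EZ_0>0$. Write $b=B$, let $\pi$ be the stationary law, and let $\Gamma$ be the transition kernel. We show that a power of $\Gamma$ is a Hilbert--Schmidt operator on $L^2(\pi)$.

\emph{A doubling property.} For $u\ge0$ put
\[
\psi_Z(u)=\ln Ee^{uZ_0},\qquad\psi(u)=\ln Ee^{uX_0},\qquad u_k=\ln\big(1+b^k(e^u-1)\big).
\]
Then $\psi(u)=\sum_{k\ge0}\psi_Z(u_k)<\infty$ and $\psi(u)=\psi_Z(u)+\psi(u_1)$.

From $\psi_Z(u)\le C(1+u^2)$ and convexity we get $\psi_Z'(u)\le\psi_Z(2u)/u\le Cu$ for $u\ge1$. On the other hand, $\psi_Z(u_k)\ge u_kEZ_0$ and $u_k\ge(u-k\ln(1/b))^+$. Hence $\psi'(u)\ge\psi(u)/u\ge c'u$ for some $c'>0$.

Let $a=\frac12\ln(1/b)$. We have $0\le du_1/du\le1$, and $u_1\le u-a$ for large $u$. Therefore, for large $u$,
\begin{equation}\label{doub}
\psi'(u)\le Cu+\psi'(u-a)\le C_3\,\psi'(u-a).
\end{equation}

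\emph{The tail of $\pi$.} For a large integer $y$, define $u=u(y)$ by $\psi'(u-a)=2y$. Then $u(y)\to\infty$ as $y\to\infty$. Let $\pi_u(x)=e^{ux-\psi(u)}\pi(x)$ and $K=8C_3$. Chernoff's bound and convexity give
\[
\pi_u([0,y))\le e^{ay+\psi(u-a)-\psi(u)}\le e^{-ay}\le\tfrac14 .
\]
Markov's inequality and \eqref{doub} give $\pi_u((Ky,\infty))\le\psi'(u)/(Ky)\le\frac14$. It follows that
\[
\pi([y,Ky])\ge\tfrac12e^{\psi(u)-uKy},\qquad\text{while}\qquad\pi((2Ky,\infty))\le e^{\psi(u)-2uKy}.
\]
Let $z_*$ be the smallest possible value of $Z_0$. One step of the chain shows that
\[
\pi(y)\ge P(Z_0=z_*)\,b^y(1-b)^{Ky}\,\pi([y,Ky]).
\]
Thus, for large $y$,
\begin{equation}\label{tail}
\pi((2Ky,\infty))/\pi(y)\le\exp\{Cy-u(y)Ky\}\le e^{-y}.
\end{equation}

\emph{Compactness.} Choose $n$ with $2K(e-1)b^n\le1/2$. For $x\le2Ky$,
\[
\Gamma^n(x,y)\le e^{-y}E(e^{X_n}\mid X_0=x)\le\exp\{-y+(e-1)b^nx+\psi(1)\}\le Ce^{-y/2}.
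\]
For every $y$ in the support of $\pi$ we have $\sum_x\pi(x)\Gamma^n(x,y)/\pi(y)=1$. Together with \eqref{tail}, this shows that
\[
\sum_x\pi(x)\,\Gamma^n(x,y)^2/\pi(y)
\]
is at most 1 for all such $y$, and at most $Ce^{-y/2}+e^{-y}$ for large $y$. The sum over $y$ is finite. So $\Gamma^n$ is Hilbert--Schmidt, and in particular compact.

The descendants of $X_0$ die out, so $\Gamma^k(x,\cdot)\to\pi$ in total variation. Hence $\Gamma^k\to0$ strongly on the centered functions in $L^2(\pi)$. By compactness, $\Gamma^k\Gamma^n\to0$ in operator norm on this subspace. The norm of $\Gamma^k$ on it equals $\rho^X(k)$ and is submultiplicative. It therefore decays geometrically.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}

The finite-dimensional laws of the stationary chain are limits of those of the shifted process started from zero. Bounds on correlations of bounded functions pass to this limit. The positive assertion thus follows from Theorems~\ref{T1} and~\ref{T2}.

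For the converse, take $\xi_t$ from case (a) or (b) of Section~\ref{SSneg}, with $N_t=1$. Lemma~\ref{Lid} holds for the chain started from any fixed state $X_0=x$. For INARCH(1) this is seen by taking $\lambda_0=1$ and conditioning on $\{X_0=x\}$, which has positive probability.

Fix $n$ and a large $K$. In the stationary chain consider the events
\[
F_j=\{X_0\le K,\ X_1\in S_{j,0}\},\qquad F_j'=\{X_{-n}\le K,\ X_{n+1}\in S_{j,n}\}.
\]
We apply the Markov property at times $0$ and $-n$, and Lemma~\ref{Lid} to the finitely many starting states $x\le K$. Up to events of probability $o(p_j)$, the events $F_j$ and $F_j'$ coincide with
\[
\{X_0\le K,\ \xi_1=z_j\}\qquad\text{and}\qquad\{X_{-n}\le K,\ \xi_1=z_j\}.
\]
Since $\xi_1$ is independent of $(X_{-n},X_0)$, the correlation of their indicators tends to
\[
P(X_{-n}\le K,\,X_0\le K)\big/P(X_0\le K).
\]
This ratio tends to one as $K\to\infty$. The index sets $\{0,1\}$ and $\{-n,n+1\}$ have distance $n$, so $\rho_*^X(n)=1$.

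For the last assertion, take $\Phi(x)=\exp(x^2)$ for INARCH(1) and $\Phi(x)=\exp(x^4)$ for INAR(1), and apply Theorem~\ref{T3}(i).\qed

\subsection{Proof of Proposition~\ref{Prate}}

Let $w\ne0$ be a non-negative vector with $w^TM=rw^T$. Let $U_k$ count the visible descendants, after $k$ steps, generated by the single covariate value $\one$.

In model \eqref{m1}, $(U_k)$ is the process with $\lambda_0=\one$ and zero covariates. The vectors $\varepsilon_k=U_k-\lambda_k$ are uncorrelated, with covariance matrices $\Diag(M^k\one)$, and
\[
w^T(U_n-EU_n)=w^T\varepsilon_n+\sum_{k<n}r^{n-1-k}\,w^TB\varepsilon_k .
\]
Since $0\le w^TB\le w^T$,
\[
\var(w^TB\varepsilon_k)\le\var(w^T\varepsilon_k)\le\max_iw_i\cdot w^TM^k\one\le Cr^k.
\]
Thus $\var(w^TU_n)\le Cr^n$. Also $\cov(w^TBU_0,w^TU_n)=r^{n-1}\var(w^TBU_0)$. The last variance is positive, because $w^TB\ne0$ by (A1).

In model \eqref{m2}, put $\varepsilon_k=U_k-BU_{k-1}$. These vectors are uncorrelated, and their covariance matrices are diagonal and bounded by $\Diag(B^k\one)$. In the same way we obtain $\var(w^TU_{n+1})\le Cr^n$ and $\cov(w^TU_1,w^TU_{n+1})=r^n\var(w^TU_1)$. Here
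\[
\var(w^TU_1)=\sum_{i,j}w_i^2B_{ij}(1-B_{ij})>0 .
\]
Indeed, otherwise $B_{ij}\in\{0,1\}$ whenever $w_i>0$. For the smallest positive $w_j$, the number $rw_j=\sum_iw_iB_{ij}$ would then be zero or at least $w_j$, which contradicts (A1).

In both models we have found linear functionals of $(U_k)$ at distance $n$ whose correlation is at least $2c_0r^{n/2}$, for a constant $c_0>0$. Choose times $t_n\ge1$ with $t_{n+1}>t_n+n+1$. Put $\zeta_{t_n}=K_n\one$ with $K_n\in\N$, and $\zeta_t=\one$ at all other times. On $[t_n,t_n+n+1]$ the count process is the sum of $K_n$ independent copies of $(U_k)$ and an independent square integrable remainder. The law of the remainder depends only on $K_1,\dots,K_{n-1}$. We choose the $K_n$ successively so large that the corresponding functionals of $(X_t)$ have correlation at least $c_0r^{n/2}$.\qed

\subsection{Proof of Proposition~\ref{Pclt}}

Let $n_j=\lfloor1/p_j\rfloor$. For fixed $L$, put $S_j=\bigcup_{l<L}S_{j,l}$ and $T_j=\sum_{t=1}^{n_j}\ind(X_t\in S_j)$. By Lemma~\ref{Lid} and stationarity,
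\[
E\Big|T_j-L\sum_{s=1}^{n_j}\ind(\xi_s=z_j)\Big|\le n_j\,o(p_j)+2L^2p_j\longrightarrow0 .
\]
By a diagonal argument, this convergence persists for some sequence $L=L_j\to\infty$. Then $T_j/L_j$ converges in law to $\Poi(1)$, $ET_j/L_j\to1$, and $P(T_j=0)\to e^{-1}$.

Fatou's lemma gives $\liminf_j\sigma_j^2/L_j^2\ge1$. Hence $\sum_tEY_{j,t}^2\le ET_j=o(\sigma_j^2)$. The Lindeberg condition holds because $|Y_{j,t}|\le1$ and $\sigma_j\to\infty$. So \eqref{lind} is satisfied, after omitting finitely many $j$ if necessary. However, the standardized sums have an atom whose mass tends to $e^{-1}$. They cannot converge to a continuous distribution.\qed

\section{Some auxiliary results}\label{S5}

The first lemma derives interlaced mixing of a Markov chain from conditional maximal correlations between two time points.

\begin{lem}\label{Lmark}
Let $(V_t)_{t\ge0}$ be a Markov chain on a countable set, not necessarily homogeneous. Let $a_k$ be the supremum, over $t\ge0$ and $v$, of the maximal correlation of $V_t$ and $V_{t+k}$ given $V_{t-1}=v$, with no conditioning for $t=0$. Then
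\[
\rho_*^V(n)\le2\Big(\sum_{k\ge n}a_k^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
It suffices to consider finite sets $I$ and $J$ at distance at least $n$. Let $f$ and $g$ be centered functions of $(V_t)_{t\in I}$ and $(V_t)_{t\in J}$ with variance one. Put $\G_t=\sigma(V_0,\dots,V_t)$, with $\G_{-1}$ trivial, and $\Delta_tf=E(f\mid\G_t)-E(f\mid\G_{t-1})$.

Let $s(t)=\inf\{s\in I\colon s\ge t\}$. If $s(t)=\infty$, then $\Delta_tf=0$. For $s\in I$ put $\mathcal E_s=\sum_{t\colon s(t)=s}E(\Delta_tf)^2$, so that $\sum_s\mathcal E_s=1$.

Suppose that $t<s=s(t)<\infty$. By the Markov property, $f_s=E(f\mid\G_s)$ is a function of $V_s$ and of $\G_{t-1}$-measurable variables. Conditioning on $\G_{t-1}$, we obtain
\[
E(\Delta_tf)^2\le a_{s-t}^2\,E\var(f_s\mid\G_{t-1})=a_{s-t}^2\sum_{u=t}^sE(\Delta_uf)^2\le a^2_{s-t}\,\mathcal E_s .
\]
With $I'=\{t\colon s(t)-t\ge n\}$, it follows that $\sum_{t\in I'}E(\Delta_tf)^2\le\sum_{k\ge n}a_k^2$. The same bound holds for $g$ and the analogous set $J'$.

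The set $\{t,\dots,t+n-1\}$ cannot meet both $I$ and $J$, so every $t$ belongs to $I'\cup J'$. We split $E[fg]=\sum_tE[\Delta_tf\,\Delta_tg]$ into the sums over $I'$ and over its complement, and apply the Cauchy--Schwarz inequality to each.
\end{proof}

\begin{lem}\label{Lthin}
\begin{itemize}
\item[(i)] If the pairs $(U_k,Y_k)$ are independent, then $\rho((U_k)_k,(Y_k)_k)=\sup_k\rho(U_k,Y_k)$.
\item[(ii)] If $P(Y\ne0\mid U)\le q$ almost surely, then $\rho^2(U,Y)\le q$.
\item[(iii)] Let $U$ be binomial or Poisson. Let $Y$ be the sum of $U$ i.i.d.\ integer vectors, independent of $U$, each of which is non-zero with probability at most $q$. Then $\rho^2(U,Y)\le q$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the theorem of \citet{CF63}; see \citet{Wit75} for a proof.

For (ii) we may assume that $q\le1$ and $f(0)=0$. By the Cauchy--Schwarz inequality,
\[
\var\big(E(f(Y)\mid U)\big)\le q\,Ef(Y)^2-(Ef(Y))^2\le q\var(f(Y)).
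\]

The binomial case of (iii) follows from (i) and (ii) by writing $U$ as a sum of Bernoulli variables. The Poisson case follows by passing to the limit in the correlations of bounded functions.
\end{proof}

The next inequality is the link between maximal correlation and entropy cost.

\begin{lem}\label{Lent}
Let $Y$ take values in a countable set, with law $P^Y$ and conditional laws $P_u$ given $U=u$. Let $Q$ be a probability measure with $Q\le2P^Y$. Then, for every $\delta>0$,
\[
\rho^2(U,Y)\le13\,\delta\;E\exp\{D(P_U\|Q)/\delta\}.
\]
\end{lem}

\begin{proof}
We may assume that the right-hand side is finite. Let $Ef(Y)=0$ and $Ef(Y)^2=1$, so that $Qf^2\le2$. Fix $u$ with $D:=D(P_u\|Q)\in(0,\infty)$. Put
\[
L=dP_u/dQ,\qquad\varphi(x)=x\ln x-x+1,\qquad T=e^{1+D/\delta}.
\]
Then $Q\varphi(L)=D$. For $x\ge T$ we have $\varphi(x)\ge xD/\delta$, and so $P_u(L>T)\le\delta$.

The function
\[
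\frac{\varphi(x)}{(x-1)^2}=\int_0^1\frac{1-s}{1+s(x-1)}\,ds
\]
is decreasing. Hence
\[
Q\big[(L-1)^2\,\ind(L\le T)\big]\le D\,(T-1)^2/\varphi(T)\le T\delta .
\]

We split $P_uf-Qf=Q[f(L-1)]$ according to whether $L\le T$ or $L>T$. On the second event, $0\le L-1\le L$. The Cauchy--Schwarz inequality yields
\[
(P_uf-Qf)^2\le2\,Qf^2\cdot T\delta+2\,P_uf^2\cdot P_u(L>T)\le4e\,\delta\,e^{D/\delta}+2\delta\,P_uf^2 .
\]
The resulting bound is trivially true if $D=0$. Finally, $\var(E(f(Y)\mid U))\le E(P_Uf-Qf)^2$ and $4e+2<13$.
\end{proof}

The last lemma is a routine drift estimate.

\begin{lem}\label{Lexp}
Consider a stationary version of model \eqref{m1} with $r<1$. There are $u_0>0$ and $C<\infty$, depending only on $A$ and $B$, such that
\[
\ln Ee^{u|\lambda_0|}\le C\ln Ee^{Cu|Z_0|},\qquad0\le u\le u_0 .
\]
\end{lem}

\begin{proof}
Let $r<\theta<\theta'<1$ and $w^T=\one^T\sum_{k\ge0}\theta^{-k}M^k$. Then $w\ge\one$ and $w^TM\le\theta w^T$. Choose $u_0$ such that $e^x-1\le(\theta'/\theta)x$ for $0\le x\le u_0\max_i(w^TB)_i$. For $u\le u_0$, the Poisson moment generating function and Jensen's inequality give
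\[
Ee^{uw^T\lambda_{t+1}}\le Ee^{uw^TZ_0}\,Ee^{\theta'uw^T\lambda_t}\le Ee^{uw^TZ_0}\big(Ee^{uw^T\lambda_t}\big)^{\theta'}.
\]
For the process started from zero, we obtain $\ln Ee^{uw^T\lambda_t}\le(1-\theta')^{-1}\ln Ee^{uw^TZ_0}$ for all $t$. By Fatou's lemma, this bound carries over to the stationary version.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aknouche et al.(2026)]{AFG26}
Aknouche, A., Francq, C. and Goto, Y. (2026). Mixed difference integer-valued GARCH model for $\Z$-valued time series. arXiv:2603.13784.

\bibitem[Al-Osh and Alzaid(1987)]{AA87}
Al-Osh, M.~A. and Alzaid, A.~A. (1987). First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} {\bf 8}, 261--275.

\bibitem[Block et al.(2022)]{BJPR22}
Block, A., Jia, Z., Polyanskiy, Y. and Rakhlin, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.

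\bibitem[Bracher(2022)]{Brac22}
Bracher, J. (2022). A thinning-based representation of compound Poisson INGARCH models with an interpretation as a stochastic epidemic process. arXiv:2204.12449.

\bibitem[Bradley(2001)]{Bra01}
Bradley, R.~C. (2001). A stationary rho-mixing Markov chain which is not ``interlaced'' rho-mixing. \emph{J. Theoret. Probab.} {\bf 14}, 717--727.

\bibitem[Bradley(2005)]{Bra05}
Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} {\bf 2}, 107--144.

\bibitem[Bradley(2016)]{Bra16}
Bradley, R.~C. (2016). On mixing properties of some INAR models. \emph{J. Math. Sci.} {\bf 219}, 639--650. arXiv:1509.09303.

\bibitem[Cs\'aki and Fischer(1963)]{CF63}
Cs\'aki, P. and Fischer, J. (1963). On the general notion of maximal correlation. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} {\bf 8}, 27--51.

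\bibitem[Debaly, Neumann and Truquet(2023)]{DNT23}
Debaly, Z.~M., Neumann, M.~H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.

\bibitem[Doukhan et al.(2022)]{DLN22}
Doukhan, P., Leucht, A. and Neumann, M.~H. (2022). Mixing properties of non-stationary INGARCH(1,1) processes. \emph{Bernoulli} {\bf 28}, 663--688.

\bibitem[Dupuis and Ellis(1997)]{DE97}
Dupuis, P. and Ellis, R.~S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, New York.

\bibitem[Ferland et al.(2006)]{FLO06}
Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Ser. Anal.} {\bf 27}, 923--942.

\bibitem[Fokianos et al.(2020)]{FSTD20}
Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. \emph{Bernoulli} {\bf 26}, 471--499.

\bibitem[Hawkes and Oakes(1974)]{HO74}
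Hawkes, A.~G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} {\bf 11}, 493--503.

\bibitem[Latour(1997)]{Lat97}
Latour, A. (1997). The multivariate GINAR($p$) process. \emph{Adv. in Appl. Probab.} {\bf 29}, 228--248.

\bibitem[Lu and Zhu(2026)]{LZ26}
Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Neumann(2011)]{Neu11}
Neumann, M.~H. (2011). Absolute regularity and ergodicity of Poisson count processes. \emph{Bernoulli} {\bf 17}, 1268--1284.

\bibitem[Peligrad(1996)]{Pel96}
Peligrad, M. (1996). On the asymptotic normality of sequences of weak dependent random variables. \emph{J. Theoret. Probab.} {\bf 9}, 703--715.

\bibitem[Schweer and Wei{\ss}(2014)]{SW14}
Schweer, S. and Wei{\ss}, C.~H. (2014). Compound Poisson INAR(1) processes: stochastic properties and testing for overdispersion. \emph{Comput. Statist. Data Anal.} {\bf 77}, 267--284.

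\bibitem[Truquet(2021)]{Tru21}
Truquet, L. (2021). Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121.

\bibitem[Witsenhausen(1975)]{Wit75}
Witsenhausen, H.~S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} {\bf 28}, 100--113.

\end{thebibliography}

\end{document}
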